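# The convergence rate of intersection closures from quadratic-free sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Muñoz and Serrano attach closed-form $S$-free sets to a quadratic inequality, one family for each way of diagonalizing it. We determine, up to logarithmic factors, the worst-case number of rounds of the resulting intersection cuts needed to approximate $\operatorname{conv}(P\cap S)$, where $P\subseteq\mathbb R^n$ is a compact convex set of bounded diameter. A round adds the cuts of all simplicial cones containing the current relaxation, and an error $\varepsilon$ is allowed both in feasibility and in distance.

For one quadratic inequality, $O(n^2\log^2 n\,\log(1/\varepsilon))$ rounds suffice if the sets of all diagonalizations are available. The same bound holds for every closed $S$ if all $S$-free sets are available. Even then, $\Omega(n^2\log(1/\varepsilon))$ rounds can be necessary. With only finitely many diagonalizations, or with two inequalities treated one at a time, $\Omega(1/\varepsilon)$ rounds can be necessary in dimension four. For any number of suitably scaled quadratic inequalities, $O(n^2\varepsilon^{-1}\log^2(1/\varepsilon))$ rounds suffice in the original space, and $O(n^2\log(1/\varepsilon))$ suffice after adding one variable. All bounds count rounds, not cuts.

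## 1 Introduction

A family of cutting planes is usually judged by its closure and by how many times the closure must be applied to approach the convex hull. This theory is well developed in integer programming. Much less is known for continuous non-convex constraints.

Consider the problem
$$\min\{c^{\mathsf T}x : x\in P\cap S\},$$
where $P\subseteq\mathbb R^n$ is compact and convex and $S$ is closed. A closed convex set is *$S$-free* if its interior misses $S$. Given a simplicial cone containing $P$ and an $S$-free set around its apex, the *intersection cut* [Tuy64, Bal71, Glo73] passes through the points where the rays of the cone leave the set.

Our main case is $S=\{x:q(x)\le0\}$ with $q$ quadratic. Muñoz and Serrano [MS19] write $q=\|X\|^2-\|Y\|^2$ with affine maps $X,Y$ and start from the $S$-free sets
$$\{x:\lambda^{\mathsf T}X(x)\ge\|Y(x)\|\},\qquad \|\lambda\|=1. \tag{1}$$
They prove these maximal in the homogeneous case and enlarge them to maximal sets in general. They also observe that the outcome depends on the choice of $(X,Y)$, and they leave the role of this choice open.

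Maximality compares one $S$-free set with another. It does not say how quickly the cuts convexify a problem. We study that question here, and the answer turns out to depend exponentially on the freedom to change $(X,Y)$.

### 1.1 Literature review

The cuts of [MS19] were implemented and strengthened by Chmiela, Muñoz and Serrano [CMS23]. Muñoz, Paat and Serrano [MPS22, MPS26] have since characterized all maximal quadratic-free sets. These are parametrized by non-expansive maps between spheres, and the sets (1) come from constant maps. It is natural to ask how much is lost by using only these.

Several iterated closures are known to converge. For mixed-integer sets, see Owen and Mehrotra [OM01], Del Pia and Weismantel [DW12] and Averkov [Ave11]. The closest result to ours is that of Bienstock, Chen and Muñoz [BCM20], who prove convergence for an arbitrary closed $S$ using cuts from $S$-free balls. To our knowledge, no bound polynomial in $n$ and $\log(1/\varepsilon)$ was known for intersection closures of quadratic sets or of general closed sets.

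In pure integer programming, Bhardwaj and Narayanan [BN26] recently proved that the split rank is polynomial in the encoding length. Theirs is the closest quantitative result, but it concerns lattice points and we do not use it. For quadratic constraints, Kojima and Tunçel [KT00] introduced successive convex relaxations based on lifted formulations, and Kojima and Takeda [KTa01] bounded their number of iterations.

Our tools are self-concordant barriers [NN94], the entropic barrier [BE19, Che23], the Gaussian comparison of Bizeul and Klartag [BK25], Auerbach's maximal-determinant argument, and the S-lemma. Our lower bounds exhibit sets that survive each round, in the manner of Cook, Kannan and Schrijver [CKS90].

### 1.2 Contribution

Suppose that $P$ has bounded diameter. Our main result, Theorem 2, is that the sets (1), taken over all $(X,Y)$ and all $\lambda$, reach accuracy $\varepsilon$ (Definition 2) in
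$$O(n^2\log^2n\,\log(1/\varepsilon))$$
rounds. The bound does not depend on $q$ or on the number of inequalities describing $P$. It also holds for any closed $S$ when all $S$-free sets are used. If the cones must come from bases of the current linear system, $O(n^3\log(1/\varepsilon))$ rounds suffice.

Theorem 3 gives a concave $q$ for which all $S$-free sets together need $\Omega(n^2\log(1/\varepsilon))$ rounds. Hence the worst-case rate of the sets (1) is within a factor $O(\log^2n)$ of that of all maximal quadratic-free sets. For concave $q$, Theorem 1 matches the lower bound up to a constant.

Changing the diagonalization is essential. For a bilinear inequality on $[0,1]^4$, every finite list of diagonalizations needs $\Omega(1/\varepsilon)$ rounds, although all the sets involved are maximal (Theorem 4).

Finally, we treat several scaled constraints, measuring feasibility by constraint violation. Cutting with one constraint at a time takes order $1/\varepsilon$ rounds in the worst case, up to logarithms and in fixed dimension (Theorems 5 and 6). One additional variable reduces this to $O(n^2\log(1/\varepsilon))$ (Theorem 7).

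In all upper bounds, the apex of a cone need not belong to the current relaxation, and $\lambda$ need not be the vector that [MS19] associates with the apex. A round may contain infinitely many cuts, so these are not running-time bounds.

### 1.3 Notation

We assume $n\ge2$. The Euclidean norm is $\|\cdot\|$ and its closed unit ball is $B$. The letters $c,c_0,c_1$ denote positive absolute constants. For a norm $N$ we write $\ell(N)=\mathbb E\,N(G)$, where $G$ is a standard Gaussian vector.

### 1.4 Outline

Section 2 defines the closures and states the results we borrow. Section 3 gives a criterion for a point to be cut off, and Section 4 constructs the diagonalization that goes with it. Section 5 proves the upper bounds for one constraint, and Section 6 the lower bounds. Section 7 treats several constraints, and Section 8 lists open questions.

## 2 Preliminaries

### 2.1 Cuts and closures

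A *simplicial cone* is a set $K=\{x:a_j^{\mathsf T}x\le b_j,\ j=1,\dots,n\}$ with linearly independent $a_j$. Let $v$ be its apex and $\sigma_j(x)=b_j-a_j^{\mathsf T}x$ its slacks. We scale its rays $r_j$ so that
$$x=v+\sum_j\sigma_j(x)r_j,\qquad I=-\sum_j r_ja_j^{\mathsf T}. \tag{2}$$
If $C$ is closed and convex with $v\in\operatorname{int}C$, the intersection cut of $K$ and $C$ is
$$\sum_j\psi_j\sigma_j(x)\ge1,\qquad \psi_j=\inf\{\tau>0:v+r_j/\tau\in C\}. \tag{3}$$
It is valid for $K\setminus\operatorname{int}C$, and on $K$ it gets stronger as $C$ grows.

**Definition 1.** Let $\mathcal C$ be a family of closed convex sets. Set $P^0=P$. The *closure* $P^{k+1}$ is obtained from $P^k$ by adding the cuts of all simplicial cones $K\supseteq P^k$ and all $C\in\mathcal C$ that contain the apex in their interior.

The *basic closures* $P^k_{\rm b}$ are defined in the same way with fewer cones. In each round an arbitrary, possibly infinite, linear description of $P^k_{\rm b}$ is given. Only the cones formed by $n$ linearly independent inequalities of that description are used.

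As in the description of the split closure by intersection cuts [ACL05], infeasible bases are allowed. By induction, $P^k\subseteq P^k_{\rm b}$. If all members of $\mathcal C$ are $S$-free, both sets contain $\operatorname{conv}(P\cap S)$.

**Definition 2.** A set $Q\subseteq P$ has *accuracy $\varepsilon$* if
$$Q\subseteq\operatorname{conv}\big(S\cap(P+\varepsilon B)\big)+\varepsilon B.$$
If $S$ misses $P+\varepsilon B$, this means that $Q$ is empty.

**Definition 3.** A *diagonalization* of a quadratic $q$ is a pair $(X,Y)$ of affine maps with $q=\|X\|^2-\|Y\|^2$ whose components, taken together, are linearly independent affine functions. The family $\mathcal C_q$ consists of the sets (1) for all diagonalizations and all unit vectors $\lambda$.

These diagonalizations are the transformations of [MS19, Section 6], with the coordinates that do not appear in $q$ omitted. Every member of $\mathcal C_q$ is $\{q\le0\}$-free.

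### 2.2 Barriers and Gaussian averages

Let $F$ be a $\nu$-self-concordant barrier, $\nu\ge1$, on a bounded open convex set $\Omega$. Write $\|h\|_x^2=h^{\mathsf T}\nabla^2F(x)h$. We use the following standard properties, valid for $x\in\Omega$ ([NN94, Chapter 2], [Nes04, Chapter 4]).

- **(B1)** If $\|h\|_x<1$, then $x+h\in\Omega$.
- **(B2)** If $\|h\|_x\le\frac12$, then $F(x+h)\ge F(x)+\nabla F(x)^{\mathsf T}h+\frac13\|h\|_x^2$.
- **(B3)** For all $h$, $|\nabla F(x)^{\mathsf T}h|\le\sqrt\nu\,\|h\|_x$.
- **(B4)** If $\tau>0$ and $y+\tau(y-x)\in\Omega$, then $F(y)-F(x)\le\nu\log(1+1/\tau)$.

We need two barriers. If $f_1,f_2$ are concave quadratics, then $-\log f_1-\log f_2$ is a barrier on $\{f_1>0,f_2>0\}$ with $\nu=2$.

Every $\Omega$ also has the *entropic barrier*, the convex conjugate of $\theta\mapsto\log\int_\Omega e^{\theta^{\mathsf T}y}dy$, for which $\nu=n$ [BE19, Che23]. For this barrier, each $x\in\Omega$ is the mean of a log-concave distribution on $\Omega$ with covariance $\nabla^2F(x)^{-1}$. Its density is proportional to $e^{\nabla F(x)^{\mathsf T}y}$.

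A *gauge* is a finite, nonnegative, convex, positively homogeneous function. Let $p$ be a gauge on $\mathbb R^n$.

- **(G1)** If $G',G''$ are centered Gaussian vectors with $\operatorname{Cov}G'\preceq\operatorname{Cov}G''$, then $\mathbb E\,p(G')\le\mathbb E\,p(G'')$.
- **(G2)** If $A\succeq0$, then $\sqrt{(2/\pi)\operatorname{tr}A}\le\mathbb E\sqrt{G^{\mathsf T}AG}\le\sqrt{\operatorname{tr}A}$.
- **(G3)** If $\xi$ is log-concave with mean $0$ and covariance $I$, then $\mathbb E\,p(G)\le c_0\log n\;\mathbb E\,p(\xi)$.

The first two facts are elementary and are proved in the appendix. The third is [BK25, Theorem 1.5], combined with Klartag's bound on the Kannan–Lovász–Simonovits constant [Kla23]. We use it only for part (b) of Theorem 2.

## 3 Cutting off nearly exposed points

By (2), the vectors $\sigma_j(\bar x)r_j$ form a path from the apex to $\bar x$. The cut removes $\bar x$ whenever this path is short.

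**Lemma 1.** *Let $N$ be a norm and $C\supseteq\bar x+\{N\le1\}$ a closed convex set. Let $K$ be a simplicial cone containing $\bar x$ with*
$$\sum_jN\big(\sigma_j(\bar x)r_j\big)<\tfrac12 .$$
*Then the apex of $K$ lies in $\operatorname{int}C$, and $\bar x$ violates the cut of $K$ and $C$.*

*Proof.* By (2), $N(\bar x-v)<\frac12$, so $C\supseteq v+\{N\le\frac12\}$. Hence $\psi_j\le2N(r_j)$ and $\sum_j\psi_j\sigma_j(\bar x)<1$. ∎

Short paths exist near exposed points. The next definition makes this quantitative.

**Definition 4.** Let $Q$ be compact and convex and let $\rho>0$. A point $\bar x\in Q$ is *$\rho$-exposed* in $Q$ if there is a vector $\gamma$ such that
$$\gamma^{\mathsf T}h+\|h\|/\rho\le1\qquad\text{for all }h\in Q-\bar x. \tag{4}$$

Equivalently, the polar of $Q-\bar x$ contains a ball of radius $1/\rho$, with any center.

**Lemma 2.** *Let $\bar x$ be $\rho$-exposed in $Q$.*

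*(a) Every linear description of $Q$ has a basis whose cone satisfies $\sum_j\|\sigma_j(\bar x)r_j\|\le4n\rho$.*

*(b) For every norm $N$, some simplicial cone containing $Q$ satisfies $\sum_jN(\sigma_j(\bar x)r_j)\le4\sqrt n\,\rho\,\ell(N)$.*

*Proof.* (a) Discard trivial rows and write the description as $a_i^{\mathsf T}x\le b_i$ with $\|a_i\|=1$. Let $s_i\ge0$ be the slacks at $\bar x$. For $\delta\ge0$ put
$$M_\delta=\{h:|a_i^{\mathsf T}h|\le s_i+\delta\text{ for all }i\}.$$
The set $M_0$ is the Macbeath region $\{h:\bar x\pm h\in Q\}$. Adding (4) for $h$ and $-h$ gives $M_0\subseteq\rho B$.

The nested compact sets $M_\delta\cap\{\|h\|=2\rho\}$, $\delta>0$, therefore have empty intersection, so one of them is empty. For that $\delta$, convexity gives $M_\delta\subseteq2\rho B$.

The vectors $\tilde a_i=a_i/(s_i+\delta)$ are bounded and span $\mathbb R^n$. Choose $n$ of them, say $\tilde a_1,\dots,\tilde a_n$, whose absolute determinant is at least half the supremum over all choices. Let $u_1,\dots,u_n$ be the dual basis. By Cramer's rule, $|\tilde a_i^{\mathsf T}u_j|\le2$ for every row $i$. Thus $u_j/2\in M_\delta$ and $\|u_j\|\le4\rho$. Since $\sigma_j(\bar x)r_j=-\frac{s_j}{s_j+\delta}u_j$, the claim follows.

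(b) Write $\gamma=\|\gamma\|e$ with $\|e\|=1$. Take an orthonormal basis $o_1,\dots,o_n$ with sum $\sqrt n\,e$, and apply a uniformly random orthogonal map fixing $e$. Then $o_j=e/\sqrt n+w_j$, where $w_j\in e^\perp$ has norm at most $1$ and a uniformly distributed direction.

Set $a_j=\gamma+o_j/\rho$. By (4), the inequalities $a_j^{\mathsf T}(x-\bar x)\le1$ are valid for $Q$. Using $w_i^{\mathsf T}w_j=o_i^{\mathsf T}o_j-1/n$, one checks that the vectors
$$u_j=\rho\Big(w_j+\frac{\kappa}{\sqrt n}e\Big),\qquad \kappa=\frac1{1+\rho\|\gamma\|\sqrt n}\le1,$$
are dual to the $a_j$. So these inequalities define a simplicial cone with $\sigma_j(\bar x)r_j=-u_j$.

Apply (G1) and (G2) to the projections of $G$ onto $\mathbb Re$ and onto $e^\perp$. The length and direction of each projection are independent, so
$$N(e)\le\sqrt{\pi/2}\;\ell(N),\qquad \mathbb E\,N(w_j)\le\frac{\ell(N)}{\sqrt{2(n-1)/\pi}}\le\sqrt{\pi/n}\;\ell(N).$$
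Hence $\mathbb E\sum_jN(u_j)\le(\sqrt\pi+\sqrt{\pi/2})\sqrt n\,\rho\,\ell(N)$, and some outcome satisfies the stated bound. ∎

## 4 Choosing the diagonalization

To apply Lemma 1, we need a member of $\mathcal C_q$ containing a large symmetric neighborhood of $\bar x$. That neighborhood can be long and thin.

**Example 1.** Let $q=x_1x_2+x_3x_4$ and $P=[0,1]^4$. On the face $\{(u,0,z,1):u,z\in[0,1]\}$ we have $q=z$, so the whole edge $z=0$ is feasible. For $\tau>0$, take
$$X=\tfrac12(\tau x_1+x_2/\tau,\ x_3+x_4),\qquad Y=\tfrac12(\tau x_1-x_2/\tau,\ x_3-x_4),$$
and $\lambda=(0,1)$. The set (1) meets the face in $\{z\ge\tau^2u^2/4\}$. At height $z$ it has width at most $2\sqrt z/\tau$. To contain long segments close to the edge, it needs $\tau\to0$. ∎

The general remedy is to diagonalize $q$ simultaneously with the quadratic that defines the desired neighborhood.

**Lemma 3.** *If $M\succ0$ and $q>0$ on $E=\{\bar x+h:h^{\mathsf T}Mh\le1\}$, then some member of $\mathcal C_q$ contains $E$.*

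*Proof.* Assume $\bar x=0$. Let $\hat q(h,\tau)$ be the quadratic form with $\hat q(h,1)=q(h)$, and let $J(h,\tau)=\tau^2-h^{\mathsf T}Mh$.

We first derive the strict S-lemma for this pair. Choose $\delta>0$ so that $\tilde q=\hat q-\delta(\|h\|^2+\tau^2)$ is positive on $E\times\{1\}$. The ratio $\tilde q(h,1)/J(h,1)$ tends to $+\infty$ at the boundary of $E$, so it attains a minimum $\kappa>0$ in the interior. The quadratic polynomial $(\tilde q-\kappa J)(h,1)$ then has a local minimum of value $0$, so it is nonnegative everywhere. It follows that $\hat q-\kappa J$ is positive definite.

We can therefore diagonalize $\hat q-\kappa J$ and $J$ simultaneously. This gives linear coordinates $z_0,\dots,z_n$ with
$$J=z_0^2-\sum_{i\ge1}z_i^2,\qquad \hat q=\sum_{i\ge0}d_iz_i^2,\qquad d_0>\kappa,\quad d_i>-\kappa\ \ (i\ge1).$$
On $E\times\{1\}$ we have $J\ge0$, so $z_0$ does not vanish there. We may take it to be positive.

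Set $\tau=1$ and define $X=(\sqrt{d_i}\,z_i)_{d_i>0}$ and $Y=(\sqrt{-d_i}\,z_i)_{d_i<0}$. Let $\lambda$ select the component $i=0$. On $E$ we have $\lambda^{\mathsf T}X>0$ and
$$\|Y\|^2\le\kappa\sum_{i\ge1}z_i^2\le\kappa z_0^2\le(\lambda^{\mathsf T}X)^2. \qquad ∎$$

**Remark 1.** Let $p$ be the point of $E$ where $z_1=\dots=z_n=0$. Then $\lambda=X(p)/\|X(p)\|$, which is the vector that [MS19] would choose to separate $p$.

For a general norm, replacing its unit ball by an inscribed ellipsoid can increase $\ell$ by a power of $n$. Quadratic sets avoid this loss, because the ellipsoid only has to stay inside $\{q>0\}$.

**Lemma 4.** *Let $N\le\|\cdot\|$ be a norm such that $q>0$ on $\bar x+\{N<1\}$. Then there is a norm $N'$ with*
$$\ell(N')^2\le5+4\pi\,\ell(N)^2$$
*such that some member of $\mathcal C_q$ contains $\bar x+\{N'\le1\}$.*

*Proof.* Assume $\bar x=0$. Write the quadratic part of $q$ as $h^{\mathsf T}(A_+-A_-)h$, where $A_\pm\succeq0$ have orthogonal ranges. Let $m>0$ be the minimum of $q$ on $\frac12B$, attained at $y$.

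Let $h$ lie in the range of $A_-$, with $N(h)<\frac12$. Then $N(y\pm h)<1$, so
$$0<\tfrac12\big(q(y+h)+q(y-h)\big)=m-h^{\mathsf T}A_-h.$$
By homogeneity, $\sqrt{h^{\mathsf T}A_-h}\le2\sqrt m\,N(h)$ on that range. Apply this to the projection of $G$ onto the range. By (G1) and (G2),
$$\operatorname{tr}A_-\le2\pi m\,\ell(N)^2 .$$

The function $q_+(h)=q(h)+h^{\mathsf T}A_-h$ is convex, and the open convex set $\{q_+<m\}$ misses $\frac12B$. By separation, there is a unit vector $e$ such that $q_+(h)\ge m$ whenever $e^{\mathsf T}h\le\frac12$. Define
$$M=4ee^{\mathsf T}+\frac2mA_-+\frac1nI .$$
If $h^{\mathsf T}Mh\le1$, then $e^{\mathsf T}h\le\frac12$ and $h^{\mathsf T}A_-h\le m/2$. Hence $q(h)\ge m/2>0$, and Lemma 3 applies.

Take $N'(h)=\sqrt{h^{\mathsf T}Mh}$. By (G2), $\ell(N')^2\le\operatorname{tr}M\le5+4\pi\ell(N)^2$. ∎

Cuts and diagonalizations commute with affine changes of variables. Lemmas 1–4 therefore hold with any Euclidean norm in place of $\|\cdot\|$, provided $G$ is standard for that norm.

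## 5 Convergence for a single constraint

We now construct a potential whose near-maximizers are nearly exposed. Each round removes them and so lowers the potential by a fixed amount.

### 5.1 Set-up

Let $P$ have diameter at most $D>0$, and put $Z=\operatorname{conv}(S\cap(P+\varepsilon B))$. Fix $x^*\in P\setminus(Z+\varepsilon B)$. We must bound the number of rounds that $x^*$ survives.

If $Z\neq\emptyset$, choose an affine function $g$ with gradient of norm $1$ such that $g\le-\varepsilon/2$ on $Z$ and $g(x^*)>\varepsilon/2$. If $Z=\emptyset$, take $g\equiv1$. For any set $A$, write $A^+=A\cap\{g>0\}$. In both cases $P^++\frac\varepsilon2B$ misses $S$, and
$$\max_Pg\le(1+2D/\varepsilon)\,g(x^*).$$

Call a barrier $F$ on $\Omega$ *admissible* if
$$P^++\tfrac\varepsilon2B\subseteq\Omega\qquad\text{and}\qquad\Omega^+\cap S=\emptyset .$$
For an admissible barrier with parameter $\nu$, define on $\Omega^+$ the potential
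$$\Phi=F+12\nu\log g .$$
Property (B4) with $\tau=\varepsilon/(2D)$, together with the bound on $g$, gives
$$\sup_{P^+}\Phi-\Phi(x^*)\le13\nu\log(1+2D/\varepsilon). \tag{5}$$

At a point $\bar x\in\Omega^+$ we use the *local norm*
$$\|h\|_\circ^2=\|h\|_{\bar x}^2+t(h)^2,\qquad t(h)=\nabla g^{\mathsf T}h/g(\bar x).$$
By (B1),
$$\|h\|_\circ<1\quad\Longrightarrow\quad\bar x+h\in\Omega^+. \tag{6}$$

### 5.2 The decrease of the potential

The term $\log g$ is concave, so $\Phi$ need not be convex. Multiplying by $g$ restores the curvature that we need.

**Lemma 5.** *Let $Q\subseteq P$ be compact and convex, and let $0<\rho\le\frac16$. If $\bar x\in Q^+$ satisfies $\Phi(\bar x)\ge\sup_{Q^+}\Phi-\rho^2/25$, then $\bar x$ is $\rho$-exposed in $Q$ for its local norm.*

*Proof.* Put $\eta=\rho^2/25$ and $f=\nabla F(\bar x)$. Let $h\in Q-\bar x$ with $\|h\|_\circ\le\frac12$, and write $t=t(h)$. Then $\bar x+h\in Q^+$, so (B2) gives
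$$f^{\mathsf T}h+\tfrac13\|h\|_{\bar x}^2+12\nu\log(1+t)\le\eta .$$
Multiply by $1+t\in[\frac12,\frac32]$ and use $(1+t)\log(1+t)\ge t+t^2/3$. With $\gamma^{\mathsf T}h=f^{\mathsf T}h+12\nu\,t(h)$, we get
$$\gamma^{\mathsf T}h+t\,f^{\mathsf T}h+\tfrac16\|h\|_{\bar x}^2+4\nu t^2\le2\eta .$$
By (B3), $|t\,f^{\mathsf T}h|\le\frac1{12}\|h\|_{\bar x}^2+3\nu t^2$. Therefore $\gamma^{\mathsf T}h+\frac1{12}\|h\|_\circ^2\le2\eta$, and
$$\gamma^{\mathsf T}h+\sqrt\eta\,\|h\|_\circ\ \le\ 2\eta+\sqrt\eta\,\|h\|_\circ-\tfrac1{12}\|h\|_\circ^2\ \le\ 5\eta . \tag{7}$$

Since $\sqrt\eta\le1/30$, the middle expression is negative when $\|h\|_\circ=\frac12$. Any longer $h\in Q-\bar x$ can be scaled down to that length within $Q-\bar x$. The left side of (7) is positively homogeneous, so it is negative for such $h$ as well.

Thus the left side is at most $5\eta$ on all of $Q-\bar x$. Dividing by $5\eta$ gives (4). ∎

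**Corollary 1.** *Let $0<\rho\le\frac16$. Suppose that each round removes from the current relaxation $Q$ every point of $Q^+$ that is $\rho$-exposed in $Q$ for its local norm. If $x^*$ survives $k$ rounds, then*
$$k\le325\,\nu\rho^{-2}\log(1+2D/\varepsilon).$$

*Proof.* By Lemma 5, each round lowers $\sup_{Q^+}\Phi$ by at least $\rho^2/25$. Now apply (5). ∎

### 5.3 Case 1: concave quadratics

When $q$ is concave, there is an admissible barrier with constant parameter.

**Theorem 1.** *Let $P$ be compact and convex with diameter at most $D$, and let $S=\{q\le0\}$ for a concave quadratic $q$. If some member of $\mathcal C$ contains $\{q>0\}$, then $P^k_{\rm b}$ has accuracy $\varepsilon$ for all*
$$k\ge c\,n^2\log(2+D/\varepsilon).$$

*Proof.* Take $R$ with $P+\varepsilon B\subseteq\operatorname{int}(RB)$. The barrier $-\log q-\log(R^2-\|x\|^2)$ is admissible and has $\nu=2$.

Let $\rho=1/(17n)$, and let $\bar x\in Q^+$ be $\rho$-exposed in the current relaxation $Q$ for its local norm. Put $N=2\|\cdot\|_\circ$. By (6), a member of $\mathcal C$ contains $\bar x+\{N\le1\}$. Lemma 2(a) gives a basis with
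$$\sum_jN(\sigma_j(\bar x)r_j)\le8n\rho<\tfrac12 .$$
By Lemma 1, its cut removes $\bar x$. Corollary 1 completes the proof. ∎

For a polytope $P$ and the single set $\{q\ge0\}$, each round is finite: it adds Tuy's cut for every basis whose apex satisfies $q>0$.

### 5.4 Case 2: arbitrary quadratics and closed sets

**Theorem 2.** *Let $P$ be compact and convex with diameter at most $D$. Assume either that $S=\{q\le0\}$ for a quadratic $q$ and $\mathcal C=\mathcal C_q$, or that $S$ is any closed set and $\mathcal C$ consists of all $S$-free sets. Then:*

*(a) $P^k_{\rm b}$ has accuracy $\varepsilon$ for all $k\ge c\,n^3\log(2+D/\varepsilon)$.*

*(b) $P^k$ has accuracy $\varepsilon$ for all $k\ge c\,n^2\log^2n\,\log(2+D/\varepsilon)$.*

*Both statements remain true if each member of $\mathcal C$ is replaced by a maximal $S$-free set containing it.*

*Proof.* Let $F$ be the entropic barrier of $\Omega=\operatorname{int}(P+\varepsilon B)$. It is admissible because $S\cap\Omega\subseteq Z$, and it has $\nu=n$. Let $Q$ be the current relaxation and let $\bar x\in Q^+$.

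(a) By (6), the ellipsoid $\bar x+\{\|h\|_\circ\le\frac12\}$ misses $S$. It therefore lies in a member of $\mathcal C$; in the quadratic case this is Lemma 3. The proof of Theorem 1 now applies with $\rho=1/(17n)$ and $\nu=n$.

(b) Let $p$ be the Minkowski gauge of $\Omega-\bar x$, and define the norm
$$N(h)=\max\{p(h),\,p(-h),\,|t(h)|\}.$$
Then $\bar x+\{N<1\}\subseteq\Omega^+$, and $N\le\|\cdot\|_\circ$ by (B1).

There is a centered log-concave vector $\xi$ in $\Omega-\bar x$ with covariance $\Sigma=\nabla^2F(\bar x)^{-1}$. It satisfies $p(\xi)\le1$. By (G3) and a linear change of variables, the centered Gaussian with covariance $\Sigma$ has mean gauge at most $c_0\log n$.

Let $G$ be standard for the local norm. Its covariance is at most $\Sigma$, and $t(G)$ has variance at most $1$. By (G1),
$$\ell(N)\le2c_0\log n+1 .$$

If $\mathcal C$ consists of all $S$-free sets, put $N'=N$. In the quadratic case, take $N'$ from Lemma 4. Either way, a member of $\mathcal C$ contains $\bar x+\{N'\le1\}$, and $\ell(N')\le\Lambda:=c_1\log n$, where we may assume $\Lambda\ge1$.

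Let $\rho=1/(9\sqrt n\,\Lambda)$. If $\bar x$ is $\rho$-exposed for its local norm, Lemma 2(b) gives a simplicial cone containing $Q$ with
$$\sum_jN'(\sigma_j(\bar x)r_j)\le\tfrac49 .$$
By Lemma 1, its cut removes $\bar x$. Corollary 1 gives the bound, since $\nu\rho^{-2}=81n^2\Lambda^2$.

Finally, the argument only asks that a member of $\mathcal C$ contain a given set, so it is unaffected by enlarging the members. ∎

**Remark 2.** Suppose that $P$ and $S$ are semialgebraic and intersect. The Łojasiewicz inequality bounds $\operatorname{dist}(x,P\cap S)$ on $S\cap(P+B)$ by a constant times a positive power of $\operatorname{dist}(x,P)$. Hence the Hausdorff distance between $P^k$ and $\operatorname{conv}(P\cap S)$ decays geometrically in $k$, with constants that depend on the instance.

## 6 Lower bounds

The bounds below are proved for $P^k$, so they also hold for $P^k_{\rm b}$.

### 6.1 The dependence on the dimension

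**Theorem 3.** *For every $n\ge17$ there are a polytope $P\subseteq B\subseteq\mathbb R^n$ and a concave quadratic $q$ with the following property. If $\mathcal C$ consists of all $\{q\le0\}$-free sets and $P^k$ has accuracy $\varepsilon$, then*
$$k\ge\frac{(n-1)^2}{172}\log\frac1{48\varepsilon}.$$

*Proof.* Put $d=n-1$ and write points as $(y,w)\in\mathbb R^d\times\mathbb R$. Let $\pi$ be the projection onto $y$, and let $q=1-\|y\|^2$. Let $L\subseteq\mathbb R^d$ be a polytope that has its vertices on the unit sphere and contains the ball of radius $\frac12$ about $0$. Define
$$P=\operatorname{conv}\big((L\times\{0\})\cup\{(0,1)\}\big).$$
We have $\|y\|+w\le1$ on $P$, so $w\le\sqrt2\,\varepsilon$ on $S\cap(P+\varepsilon B)$. Accuracy $\varepsilon$ therefore forces $w\le3\varepsilon$.

*A criterion for survival.* Let $\delta=2/d\le\frac18$, and let $W:\mathbb R^d\to\mathbb R^n$ be linear with $\pi W=I$. We claim that if $p+Wh\in P^k$ for all $h$ with $\|h\|=\delta$, then $p\in P^{k+1}$.

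Convexity gives $p\in P^k$. Consider a cut (3) from a cone containing $P^k$. Its $S$-free set lies in the cylinder $\|y\|\le1$, so $\psi_j\ge\|\pi r_j\|/2$. The cone contains all the points $p+Wh$, so $\sigma_j(p)\ge\delta\|W^{\mathsf T}a_j\|$. By (2),
$$d=\operatorname{tr}(\pi W)=-\sum_j(W^{\mathsf T}a_j)^{\mathsf T}\pi r_j\le\sum_j\|W^{\mathsf T}a_j\|\,\|\pi r_j\|.$$
Hence $\sum_j\psi_j\sigma_j(p)\ge\delta d/2=1$, which proves the claim.

*The surviving sets.* Let $\varphi(y)=\frac1{16}-\|y\|^2$. For $a>0$ put
$$T_a=\operatorname{conv}\big((L\times\{0\})\cup\{(y,a\varphi(y)):\|y\|\le\tfrac18\}\big).$$
Then $T_1\subseteq P$, because $P$ contains all points with $0\le w\le1-2\|y\|$.

For a unit vector $u$, the segment from $(\frac18u,\frac3{64}a)$ to $(\frac5{16}u,0)$ lies in $T_a$. It is tangent to the graph of the concave function $a\varphi$ at its first endpoint, so it lies above that graph. Consequently $T_a$ contains the graph of $a\varphi$ over $\|y\|\le\frac14$.

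Suppose $T_a\subseteq P^k$, and let $\|y\|\le\frac18$. Take
$$p=\big(y,\ a(\varphi(y)-\delta^2)\big),\qquad Wh=(h,\,-2a\,y^{\mathsf T}h).$$
For $\|h\|=\delta$ we have $p+Wh=(y+h,a\varphi(y+h))\in T_a$. Thus $p\in P^{k+1}$. Since $\varphi(y)\ge\frac3{64}$,
$$\varphi(y)-\delta^2\ge(1-86/d^2)\,\varphi(y).$$
The set $L\times\{0\}$ also survives, as its vertices lie in $S$. Hence $T_{a(1-86/d^2)}\subseteq P^{k+1}$.

By induction, $P^k$ contains a point with $w=\frac1{16}(1-86/d^2)^k\ge\frac1{16}e^{-172k/d^2}$. Comparing with $w\le3\varepsilon$ proves the theorem. ∎

### 6.2 On fixing the diagonalization

We return to Example 1. There $q$ is homogeneous, so the sets (1) are maximal $S$-free [MS19]. By Theorem 2, they reach accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ rounds. No finite list of diagonalizations achieves this.

**Theorem 4.** *Let $q=x_1x_2+x_3x_4$ and $P=[0,1]^4$. Let $\mathcal C$ consist of the sets (1) for finitely many diagonalizations and all $\lambda$. The inequality $x_3+x_4\le1$ is valid for $P\cap S$, but there is $\kappa>0$ such that*
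$$\max_{P^k}\,(x_3+x_4)\ge1+\frac1{4(1+\kappa k)}\qquad\text{for all }k .$$
*In particular, accuracy $\varepsilon$ requires $\Omega(1/\varepsilon)$ rounds as $\varepsilon\to0$.*

*Proof.* Write $x(u,z)=(u,0,z,1)$ for $u,z\in[0,1]$. We first show that there is $\kappa>0$ such that any two points $x=x(u,z)$ and $x'=x(u',z')$ in a common member of $\mathcal C$ satisfy
$$(u-u')^2\le\kappa(z+z'). \tag{8}$$

Fix a diagonalization. The homogenization of $q$ has signature $(2,2)$, and its kernel is the homogenizing direction. Hence $X$ and $Y$ are linear maps into $\mathbb R^2$, and $(X,Y)$ is invertible. On the span of $e_1$ and $e_4$ we have $\|X\|=\|Y\|$, so $X$ is injective there. Thus $\Delta=\det(X(e_1),X(e_4))\ne0$.

If $x$ lies in the set (1), the component of $X(x)$ orthogonal to $\lambda$ has squared length at most $q(x)=z$. The same holds for $x'$. Therefore
$$\det(X(x),X(x'))=O(\sqrt z+\sqrt{z'}),$$
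uniformly in $\lambda$. By bilinearity, this determinant also equals $(u-u')\Delta+O(z+z')$. This gives (8) for one diagonalization, and we take the largest of the finitely many constants.

Now let $f(u)=u(1-u)$ and $T_a=\{x(u,z):0\le z\le af(u)\}$ for $0<a\le1$. Suppose $T_a\subseteq P^k$. Fix a cut of the next round, coming from $C\in\mathcal C$, and fix $u\in[0,1]$. The point $x(u,0)$ lies in $S$, so it satisfies the cut. If $x(u,af(u))\notin\operatorname{int}C$, this point satisfies the cut as well.

Otherwise, let $(u_1,u_2)$ be the maximal interval around $u$ on which the arc $s\mapsto x(s,af(s))$ lies in $\operatorname{int}C$. The ends of the arc lie in $S$, so the points at $u_1$ and $u_2$ belong to $C\setminus\operatorname{int}C$. Both satisfy the cut. Write
$$u=\theta u_1+(1-\theta)u_2,\qquad \bar f=\theta f(u_1)+(1-\theta)f(u_2).$$
Then $x(u,a\bar f)$ satisfies the cut, and by (8),
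$$f(u)-\bar f=\theta(1-\theta)(u_1-u_2)^2\le\kappa a\,\theta(1-\theta)\big(f(u_1)+f(u_2)\big)\le\kappa a\bar f .$$

In both cases the cut holds at $x(u,z)$ for $0\le z\le af(u)/(1+\kappa a)$. So $T_{a/(1+\kappa a)}\subseteq P^{k+1}$. Starting from $a=1$, we obtain $T_{1/(1+\kappa k)}\subseteq P^k$. Taking $u=\frac12$ gives the displayed bound.

Finally,
$$x_3+x_4-1=q(x)-x_1x_2-(1-x_3)(1-x_4). \tag{9}$$
This is at most $0$ on $P\cap S$, and at most $4\varepsilon$ on $S\cap(P+\varepsilon B)$ when $\varepsilon\le1$. Accuracy $\varepsilon$ therefore forces $x_3+x_4\le1+6\varepsilon$. ∎

## 7 Several quadratic constraints

Let $S_i=\{q_i\le0\}$ for quadratics $q_1,\dots,q_m$. Theorem 2 applies to $\bigcap_iS_i$ if all sets that are free for the intersection are available. The method of [MS19] instead uses one constraint at a time. This restriction has a cost even when each constraint is convexified exactly.

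### 7.1 The original space

**Theorem 5.** *Let $P=[-1,1]^4$, with coordinates $(x,y,z,w)$, and let*
$$q_1=w+z-x^2+y^2,\qquad q_2=w-z+x^2-y^2 .$$
*Then $w\le0$ on $S_1\cap S_2$. If $Q_0=P$ and*
$$Q_{j+1}\supseteq\operatorname{conv}(Q_j\cap S_1)\cap\operatorname{conv}(Q_j\cap S_2)\qquad\text{for all }j,$$
*then $(0,0,0,\frac1{2k})\in Q_k$ for every $k\ge1$. This applies to the closures of the family of all $S_1$-free and all $S_2$-free sets.*

*Proof.* The first claim follows from $q_1+q_2=2w$. For $R\ge0$, consider the compact convex set
$$T_R=\{(x,y,z):2x^2-R\le z\le R-2y^2\}.$$
At an extreme point both inequalities are tight, since otherwise $x$ or $y$ could move in both directions. So the extreme points satisfy $z=x^2-y^2$.

Fix $k$ and put $\delta=1/(2k)$. For $R\ge2\delta$ and either sign,
$$T_{R-2\delta}\subseteq T_{R-\delta}\pm\delta e_3\subseteq T_R .$$
The extreme points of $(T_{R-\delta}-\delta e_3)\times\{\delta\}$ lie in $S_1$, and those of $(T_{R-\delta}+\delta e_3)\times\{\delta\}$ lie in $S_2$. Hence $T_R\times\{\delta\}\subseteq Q_j$ implies $T_{R-2\delta}\times\{\delta\}\subseteq Q_{j+1}$.

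Since $T_1\times\{\delta\}\subseteq P$ and $T_0=\{0\}$, the point lies in $Q_k$. The last claim holds because a cut from an $S_i$-free set is valid for $\operatorname{conv}(Q_j\cap S_i)$. ∎

For the upper bounds we fix a scale. Assume that $P\subseteq B$ is compact and convex, and fix one diagonalization $(X_i,Y_i)$ of each $q_i$. After multiplying each $q_i$ by a positive constant, we may assume that
$$\|\nabla q_i\|\le1\text{ on }B,\qquad\text{and the linear part of }Y_i\text{ has operator norm at most }1. \tag{10}$$
For $0<\varepsilon\le\frac12$, put
$$Z_\varepsilon=\operatorname{conv}\{x\in P:q_i(x)\le\varepsilon\text{ for all }i\}.$$

By (9) and the identity $q_1+q_2=2w$, the examples of Theorems 4 and 5 also need $\Omega(1/\varepsilon)$ rounds to enter $Z_\varepsilon+\varepsilon B$. Rescaling them affects only the constants. The next result shows that this order is correct up to logarithms. Its proof shrinks an enclosing ball, in the spirit of [KT00, KTa01].

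**Theorem 6.** *Assume $P\subseteq B$ and (10), and let $0<\varepsilon\le\frac12$. Let $\mathcal C$ consist of the sets (1) for the fixed diagonalizations $(X_i,Y_i)$ and all $\lambda$. Then $P^k_{\rm b}\subseteq Z_\varepsilon+\varepsilon B$ for all*
$$k\ge c\,n^2\varepsilon^{-1}\log^2(1/\varepsilon).$$

*Proof.* Let $\delta=\varepsilon^2/24$. A *block* consists of the $O(n^2\log(1/\varepsilon))$ rounds that Theorem 1 requires for diameter $2$ and accuracy $\delta$.

*The effect of one block.* Suppose $\|x\|^2\le\mu(x)$ on the current relaxation $Q$, where $\mu$ is affine and $\|\nabla\mu\|\le3/\varepsilon$. We claim that any $p\in Q$ that survives the next block and has $q_i(p)>\varepsilon$ for some $i$ satisfies
$$\|p\|^2\le\mu(p)-\varepsilon/2. \tag{11}$$

Consider the concave quadratic
$$f(x)=q_i(p)+\nabla q_i(p)^{\mathsf T}(x-p)-\|x-p\|^2 .$$
Put $\alpha=\|X_i(p)\|>0$ and $\lambda=X_i(p)/\alpha$. By (10),
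$$f\le2\alpha\,\lambda^{\mathsf T}X_i-\alpha^2-\|Y_i\|^2,$$
because both sides agree to first order at $p$. If $f(x)\ge0$, it follows that $\lambda^{\mathsf T}X_i(x)>0$ and $\|Y_i(x)\|^2\le(\lambda^{\mathsf T}X_i(x))^2$. So a member of $\mathcal C$ contains $\{f\ge0\}$, and Theorem 1 applies to $Q$ and $\{f\le0\}$.

The function $a(x)=f(x)+\|x\|^2-\mu(x)$ is affine, with gradient of norm at most $3+3/\varepsilon$. On $\{f\le0\}\cap(Q+\delta B)$ we have
$$a(x)\le\|x\|^2-\mu(x)\le(3+3/\varepsilon)\delta .$$
After the block, therefore, $a\le2(3+3/\varepsilon)\delta\le\varepsilon/2$ on the relaxation. Evaluating at $p$, where $f(p)>\varepsilon$, gives (11).

*Halving a violation.* Let $g$ be affine with $\|\nabla g\|\le1$ and $g\le0$ on $Z_\varepsilon$. Suppose its maximum $\Gamma$ over the current relaxation exceeds $\varepsilon$. For $0\le j\le J=\lceil4/\varepsilon\rceil$, put
$$\mu_j=1-\frac{j\varepsilon}{2\Gamma}\,g,$$
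so that $\|\nabla\mu_j\|\le3/\varepsilon$.

We show by induction that $\|x\|^2\le\mu_j(x)$ holds after $j$ further blocks. For $j=0$ this is $P\subseteq B$. A survivor of block $j+1$ with $g\le0$ has $\mu_{j+1}\ge\mu_j$. A survivor with $g>0$ lies outside $Z_\varepsilon$, so (11) gives $\|x\|^2\le\mu_j(x)-\varepsilon/2\le\mu_{j+1}(x)$.

After $J$ blocks we have $\mu_J\ge0$ on the relaxation, and hence $g\le\Gamma/2$.

*Conclusion.* If $Z_\varepsilon=\emptyset$, the choice $g\equiv1$ shows that the relaxation is empty after $J$ blocks. Otherwise, let $g\le0$ be any supporting inequality of $Z_\varepsilon$ with unit gradient. Initially $g\le2$, so $g\le\varepsilon$ after $J\lceil\log_2(2/\varepsilon)\rceil$ blocks. These inequalities $g\le\varepsilon$ describe $Z_\varepsilon+\varepsilon B$. ∎

### 7.2 One additional variable

The classical reduction to a single reverse convex constraint [HT96] removes the obstruction of Theorem 5. Define
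$$\widehat P=\{(x,t):x\in P,\ \|x\|^2\le t\le1,\ q_i(x)+\|x\|^2\le t\ \text{ for all }i\}$$
and $\widehat S=\{(x,t):t\le\|x\|^2\}$. By (10), $\widehat P$ is convex, though in general not polyhedral. The set $\widehat P\cap\widehat S$ projects onto $P\cap\bigcap_iS_i$.

**Theorem 7.** *Assume $P\subseteq B$ and (10), and let $0<\varepsilon\le\frac12$. Let $\mathcal C$ consist of the single $\widehat S$-free set $\{t\ge\|x\|^2\}$. Then the projection of $\widehat P^k_{\rm b}$ onto $x$ lies in $Z_\varepsilon+\varepsilon B$ for all $k\ge c\,n^2\log(1/\varepsilon)$, independently of $m$.*

*Proof.* The set $\widehat P$ has diameter at most $3$. Apply Theorem 1 in $\mathbb R^{n+1}$ with accuracy $\delta=\varepsilon/4$. If $(x,t)\in\widehat S$ is within distance $\delta$ of $(x',t')\in\widehat P$, then for every $i$,
$$q_i(x')\le t'-\|x'\|^2\le\delta+\|x\|^2-\|x'\|^2\le4\delta=\varepsilon .$$
So $x\in Z_\varepsilon+\delta B$. It follows that the projection of $\widehat P^k_{\rm b}$ lies in $Z_\varepsilon+2\delta B$. ∎

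## 8 Summary and future work

For one quadratic inequality, the closed-form sets (1) attain the best worst-case rate available to intersection closures, up to a factor $O(\log^2n)$. They owe this to the freedom in the diagonalization, which lets them contain every ellipsoid on which $q$ is positive. Restricting that freedom to a finite list, or handling two constraints separately, can raise the number of rounds from order $\log(1/\varepsilon)$ to order $1/\varepsilon$. An extended formulation with one more variable restores the logarithmic bound.

Several questions remain open. We do not know whether the factor $\log^2n$, which comes only from (G3), can be removed entirely. For basic closures and indefinite $q$, the dependence on the dimension lies between $n^2$ and $n^3$. We have also not determined the rate when $\lambda$ is tied to the apex of each cone. Finally, Lemma 3 suggests choosing the diagonalization through a generalized eigenvalue problem adapted to the current relaxation, and it would be useful to test this rule computationally.

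## A Appendix

*Proof of (G1).* The vector $G''$ has the law of $G'+H$, where $H$ is an independent centered Gaussian with covariance $\operatorname{Cov}G''-\operatorname{Cov}G'$. Condition on $G'$ and apply Jensen's inequality. ∎

*Proof of (G2).* The upper bound is Jensen's inequality. For the lower bound, we may assume that $A$ is diagonal with entries $\alpha_i\ge0$ summing to $1$. Concavity of the square root gives $\sqrt{\sum_i\alpha_iG_i^2}\ge\sum_i\alpha_i|G_i|$, and $\mathbb E|G_i|=\sqrt{2/\pi}$. ∎
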